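\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Lnrm}[1]{\left\lVert#1\right\rVert_{L^2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\Os}[1]{\mathcal{O}^*\!\left(#1\right)}

\title{Trading Samples for Queries in Descriptive Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

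\begin{document}
\maketitle

\begin{abstract}
\noindent In 2018 van Apeldoorn and Gily\'en~\cite{vAG} applied their quantum SDP-solver to \emph{descriptive shadow tomography}: convert samples of an $n$-dimensional state into a classical string from which its expectation values on $m$ measurement operators can later be recovered. At constant precision they use polylogarithmically many samples and $\widetilde{\mathcal O}(\sqrt m+\sqrt n)$ queries to block-encodings of the operators. Lower bounds for SDP-solving do not show that this is optimal, because whoever reads the string may inspect the operators for free.

In this paper we prove a lower bound for descriptions of any format and length. For error $\eps\le 1/8$, normalization $\alpha\ge1$ of the block-encodings, and $k\le cn^{2/3}$ samples, where $c>0$ is a constant, every algorithm makes
\[
\Omega\left(\frac{\alpha}{\eps}\left(\sqrt m+\min\left\{m,\frac{\sqrt n}{k^{3/4}}\right\}\right)\right)
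\]
queries. This holds even if the operators commute, and even if each sample is replaced by a call to a unitary preparing a purification of the state, or to its inverse.

We also show that samples really can replace queries at this rate. At constant precision, and for $k$ above a polylogarithmic threshold, $\widetilde{\mathcal O}(\alpha(\sqrt m+\sqrt n/k^{3/4}))$ queries suffice. In this range the lower bound is tight up to logarithmic factors whenever $m\ge\sqrt n/k^{3/4}$, and for all $m$ if the operators commute.

Finally, for constant $\eps\le1/8$ and $\alpha=1$, we find that the optimal total number of samples and queries is $\widetilde\Theta(\min\{m,\sqrt m+n^{2/7},n^{2/3}\})$ for all $m$ and $n$. By this measure the $\sqrt n$ term of van Apeldoorn and Gily\'en can be lowered to $n^{2/7}$, and no further.
\end{abstract}

\section{Introduction}

\subsection{Descriptive shadow tomography}

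In this paper we study the cost of replacing a quantum state by classical data. The input is a density operator $\tau$ on $\C^n$ together with operators $0\preceq E_1,\dots,E_m\preceq I$, where $m,n\ge2$. \emph{Shadow tomography}~\cite{Aar18} asks for all numbers $\tr{E_j\tau}$ up to additive error $\eps\in(0,1)$. Listing them takes time $\Omega(m)$, so van Apeldoorn and Gily\'en~\cite[Section~4.1]{vAG} proposed to ask only for a classical description that makes further samples unnecessary. We formalize their problem as follows.

\begin{definition}[Descriptive shadow tomography]\label{def:dst}
An algorithm solves \emph{descriptive shadow tomography} with error $\eps$ if it outputs a classical string $z$, and there is a function $\mathrm{Dec}$ such that for every input, with probability at least $2/3$,
\[
\left|\mathrm{Dec}(z,E_1,\dots,E_m)_j-\tr{E_j\tau}\right|\le\eps\quad\text{for all }j\in[m].
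\]
\end{definition}

The decoder knows the operators and has no access to the state. In~\cite{vAG} the string is a vector $y$, and the decoder evaluates $E_j$ on the Gibbs state of $\sum_iy_iE_i$. As in that work, the cost of decoding is not counted.

It is not obvious that the algorithm has to look at the operators at all. If they are diagonal in a known basis, it can measure $\bigO{\log(m)/\eps^2}$ samples in that basis and output the results. Any query lower bound must therefore use the difficulty of turning quantum information into classical information.

\paragraph{Notation.} The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $\log(mn\alpha)$, with $\alpha$ defined below. The symbol $\mathcal O^*$ also hides factors polynomial in $1/\eps$. For matrices, $\nrm{\cdot}$ is the operator norm and $\nrm{\cdot}_2$ is the Frobenius norm. A \emph{flagged copy} of a positive semidefinite matrix $\varrho$ of trace at most $1$ is a state with an extra qubit, such that projecting this qubit onto $\ket0$ leaves $\varrho$.

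\subsection{Input models \& Subroutines}

\paragraph{Access to the operators.} We use the quantum operator model of~\cite{vAG}. For a known $\alpha\ge1$, each $E_j/\alpha$ is the top-left block of a unitary $U_j$, called a \emph{block-encoding}. A \emph{query} is an application of $\sum_j\ketbra jj\otimes U_j$ or its inverse, possibly controlled. Algorithms must work for every choice of block-encodings.

\paragraph{Access to the state.} In the \emph{sample model} the algorithm receives $k$ copies of $\tau$. In the stronger \emph{purified model} it makes $k$ calls to a unitary that prepares a purification of $\tau$, or to its inverse, possibly controlled. Our algorithms use samples, and our lower bounds hold in the purified model.

\paragraph{Computational cost.} An algorithm is a quantum circuit followed by a measurement in the computational basis. We count the number $k\ge1$ of state accesses and the number $q$ of queries in the circuit. All other gates are free.

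\paragraph{Subroutines.} Our algorithms rely on the following known results.

\begin{lemma}[Two-Phase Quantum Search {\cite[Lemma~6]{vAG}}]\label{lem:search}
Consider $m$ unitary tests, each with an output qubit, that can be applied and inverted controlled on their index. Using $\polylog(m/\delta)$ copies of a state $\rho$ and $\sqrt m\,\polylog(m/\delta)$ such applications, one can with probability at least $1-\delta$ either find a test that accepts $\rho$ with probability at least $1/3$, or correctly report that every test accepts $\rho$ with probability below $2/3$.
\end{lemma}

\begin{lemma}[Trace estimation {\cite[Corollary~10]{vAG}}]\label{lem:trace}
Given $j$ and one copy of $\rho$, a unitary making $\alpha\,\polylog(n\alpha/\theta)$ queries samples a real number with standard deviation at most $6$ and mean within $\theta$ of $\tr{E_j\rho}$.
\end{lemma}

\begin{lemma}[Classical shadows {\cite[Theorem~1.9]{PSW}}]\label{lem:shadows}
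For every $b\ge1$ there is a measurement on $\bigO{\log(m)(b^{2/3}\eps^{-4/3}+\eps^{-2})}$ copies of $\tau$ with the following property. For any fixed Hermitian $B_1,\dots,B_m$ with $\nrm{B_j}\le1$ and $\nrm{B_j}_2^2\le b$, the outcome yields $\eps$-approximations of all $\tr{B_j\tau}$ with probability at least $9/10$. The measurement does not depend on the $B_j$.
\end{lemma}

\subsection{Previous work}

Aaronson~\cite{Aar18} showed that shadow tomography needs only $\mathrm{poly}(\log m,\log n,1/\eps)$ samples. Brand\~ao et al.~\cite{BKL} connected the problem to quantum SDP-solving. Van Apeldoorn and Gily\'en~\cite{vAG} then solved the descriptive problem with about $\log^4(m)\log(n)/\eps^4$ samples and, up to logarithmic factors,
\begin{equation}\label{eq:old}
\left(\sqrt m+\frac{\sqrt n}{\eps}\right)\frac{\alpha}{\eps^4}
\end{equation}
queries. The sample complexity has since been improved several times~\cite{BO,COPW}, and polylogarithmic bounds with no dependence on $n$ are now known~\cite{JHL}; see also~\cite{GPSTW}. One might hope that $n$ can be removed from~\eqref{eq:old} as well.

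SDP-solving requires $\Omega(\sqrt m+\sqrt n)$ queries~\cite{BS}, and also $\Omega(\sqrt m\,\alpha/\eps)$ queries up to logarithmic factors~\cite{vAG}. These bounds hide a search problem in the input matrices. They do not apply to Definition~\ref{def:dst}, where the decoder can perform any such search itself.

At the other extreme, classical shadows~\cite{HKP} make no queries. Lemma~\ref{lem:shadows}, due to Pelecanos, Spilecki and Wright, shows with $b=n$ that $\Os{n^{2/3}}$ samples then suffice. Svetlichnyy~\cite{Sve} recently proved a matching sample lower bound for measurements that are independent of the observables, provided the list of observables is not too long. Related bounds on the information obtained by a collective measurement appear in~\cite{CLL,KLMR}. We claim no novelty for the case of samples and zero queries. We are not aware of an earlier lower bound for arbitrary descriptions that allows the algorithm to query the operators.

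\subsection{Our results}

We determine what happens between these two extremes.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:lower}, is that for $\eps\le1/8$ and $k\le cn^{2/3}$,
\begin{equation}\label{eq:lower}
q=\Omega\left(\frac{\alpha}{\eps}\left(\sqrt m+\min\left\{m,\frac{\sqrt n}{k^{3/4}}\right\}\right)\right),
\end{equation}
even in the purified model and for commuting operators. Thus, at constant precision and for $m\ge\sqrt n$, the bound~\eqref{eq:old} is optimal up to logarithmic factors among algorithms with polylogarithmically many samples. Moreover, if $n\ge m^2k^{3/2}$, then~\eqref{eq:lower} is linear in $m$. The quadratic speedup in $m$ therefore cannot be made independent of the dimension.

\item We give an algorithm that, for every $k$ above a threshold $k_0=\Os1$, uses $k$ samples and
\[
\Os{\alpha\left(\sqrt m+\sqrt n/k^{3/4}\right)}
\]
queries (Theorem~\ref{thm:upper}). So the exponent $3/4$ in~\eqref{eq:lower} is correct. As $k$ grows the $\sqrt n$ term decays gradually, whereas the $\sqrt m$ term persists until $k$ is about $n^{2/3}$, and then disappears.

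\item For constant $\eps\le1/8$ and $\alpha=1$, the least possible value of $k+q$ is
\[
\widetilde\Theta\left(\min\left\{m,\ \sqrt m+n^{2/7},\ n^{2/3}\right\}\right)
\]
for all $m$ and $n$, in both models of state access (Corollary~\ref{cor:total}).
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}\hline
 & Queries, for $k_0\le k\le cn^{2/3}$ & Samples plus queries\\\hline
Upper bounds from~\cite{vAG,PSW} and direct measurement & $\sqrt m+\sqrt n$ & $\min\{m,\sqrt m+\sqrt n,n^{2/3}\}$\\\hline
Our upper bounds & $\sqrt m+\sqrt n/k^{3/4}$ & $\min\{m,\sqrt m+n^{2/7},n^{2/3}\}$\\\hline
Our lower bounds & $\sqrt m+\min\{m,\sqrt n/k^{3/4}\}$ & $\min\{m,\sqrt m+n^{2/7},n^{2/3}\}$\\\hline
\end{tabular}
\caption{Bounds for constant $\eps\le1/8$ and $\alpha=1$, up to logarithmic factors.}
\end{table}

The lower bound rests on a hiding property of random subspaces (Theorem~\ref{thm:hiding}). Let $P$ be a random projector of rank $r$. Suppose an algorithm has $k\ll r^{2/3}$ accesses to the state $P/r$ and may also reflect about $P$ up to $q\ll\sqrt{n/r}$ times. We show that its classical output is nearly independent of $P$. In the complexity-theoretic no-cloning theorem~\cite{Aar09} the algorithm has a specific task. Here we must exclude every correlation that an observer who knows $P$ could detect. We do this by viewing the amplitudes of the algorithm as functions of an orthonormal basis of the subspace, and proving that they stay almost holomorphic.

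Our bounds do not match in $\eps$, and we have not optimized the $\eps$-dependence of our algorithm, which is worse than in~\eqref{eq:old}. We make no claims about gate complexity, or about the sparse matrix and quantum state input models for the $E_j$. For non-commuting operators with $m<\sqrt n/k^{3/4}$ we do not show that~\eqref{eq:lower} is tight for every $k$. This last gap does not affect Corollary~\ref{cor:total}.

\section{Improvements from additional samples}

The $\sqrt n$ term in~\eqref{eq:old} is the price of preparing a Gibbs state that may concentrate on a few directions. A hypothesis with all eigenvalues at most $1/r$ costs only about $\sqrt{n/r}$. We therefore try to learn such a hypothesis. When this fails, we obtain an operator of trace $\Os r$ that carries noticeable weight of $\tau$. We filter that part out, leave it to Lemma~\ref{lem:shadows}, and start again.

The inner loop is a version of online learning of quantum states~\cite{Aar18,ACHKN,BKL}. Capped eigenvalues and Fermi--Dirac regularization are known techniques, see for example~\cite{WK,Lin}. We apply each filter to the samples and keep the operators unchanged. This avoids nested matrix functions, whose costs would multiply.

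\subsection{The framework}

Fix a real $r\ge1$ and let
\[
f(h):=\frac1{1+ne^{-h}},\qquad K:=\frac{16(1+\ln n)}\eps,\qquad T:=\left\lceil\frac{32K^2}\eps\right\rceil,\qquad\eta:=\frac KT .
\]
\begin{enumerate}
\item Let $Q:=I$.
\item Repeat the following at most $\lfloor32/\eps\rfloor+1$ times:
\begin{enumerate}
\item Let $\varrho:=Q\tau Q^\dagger$ and $H:=0$.
\item Repeat $T$ times: with $X:=f(H)/r$, either find $A\in\{\pm E_1,\dots,\pm E_m\}$ such that $\tr{A(\varrho-X)}\ge\eps/4$ and update $H\leftarrow H+\eta A$, or conclude that $|\tr{E_j(\varrho-X)}|\le\eps/2$ for all $j$ and go to Step~3.
\item Update $Q\leftarrow\sqrt{I-f(H)}\,Q$.
\end{enumerate}
\item Output the indices and signs of all updates.
\end{enumerate}
Each $H$ is stored as a vector $y$ with $H=\sum_jy_jE_j$ and $\nrm y_1\le K$. The output and the operators determine the final $Q$ and $X$.

\begin{lemma}\label{lem:framework}
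Suppose all searches in Step~2(b) are answered correctly. Then $\tr{f(H)}\le2Kr$ throughout, the algorithm reaches Step~3 from Step~2(b), and the final $Q$ satisfies $\nrm{I-Q}_2\le32\sqrt{2Kr}/\eps$.
\end{lemma}

\begin{proof}
Let $G(H):=\frac1r\tr{\ln(I+e^H/n)}\ge0$. Its gradient is $X$, and $\tr X\le G(H)$ because $t/(1+t)\le\ln(1+t)$. Let $A$ be Hermitian with $\nrm A\le1$, and let $0\le u\le\eta$. In an eigenbasis of $H+uA$, with eigenvalues $h_a$,
\[
\frac{d^2}{du^2}G(H+uA)=\frac1r\sum_{a,b}|A_{ab}|^2\,\frac{f(h_a)-f(h_b)}{h_a-h_b},
\]
where the quotient means $f'(h_a)$ if $h_a=h_b$. Since $0\le f'\le f$, the quotient is at most $f(h_a)+f(h_b)$. So the second derivative is at most $2G(H+uA)$. This is at most $2e^uG(H)$, because each eigenvalue moves by at most $u$ and $\ln(1+e^ut)\le e^u\ln(1+t)$. As $\eta\le1/2$, we get
\begin{equation}\label{eq:smooth}
G(H+\eta A)\le G(H)+\eta\tr{AX}+2\eta^2G(H).
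\end{equation}

Within one round of Step~2 consider $\Gamma:=G(H)-\tr{H\varrho}$, which is initially at most $1$. Whenever $\Gamma\le1$ we have $G(H)\le1+K\le2K$. By~\eqref{eq:smooth} the next update then lowers $\Gamma$ by at least $\eta\eps/4-4K\eta^2\ge\eta\eps/8$. By induction $G(H)\le2K$ always holds, which gives the first claim.

If the round reaches Step~2(c), then $\tr{H\varrho}\ge-\Gamma\ge K\eps/8-1$. For $h\le K$ we have $h\le\ln n+2Kf(h)$, since $f(h)\ge1/2$ when $h\ge\ln n$. Hence
\[
2K\tr{f(H)\varrho}\ge K\eps/8-1-\ln n=K\eps/16 .
\]
Step~2(c) therefore lowers $\tr{Q\tau Q^\dagger}$ by at least $\eps/32$, and can be executed at most $32/\eps$ times. This gives the second claim. Each factor of $Q$ is a contraction satisfying $\|I-\sqrt{I-f(H)}\|_2^2\le\tr{f(H)}\le2Kr$, so the third claim follows by telescoping.
\end{proof}

\subsection{Sample and query complexity}

\begin{theorem}\label{thm:upper}
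For every $r\ge1$, descriptive shadow tomography can be solved with $\Os{r^{2/3}}$ samples and $\mathcal O^*(\alpha(\sqrt m+\sqrt{n/r}))$ queries. Consequently there is a $k_0=\Os1$ such that for every $k\ge k_0$ it can be solved with $k$ samples and $\Os{\alpha(\sqrt m+\sqrt n/k^{3/4})}$ queries.
\end{theorem}

\begin{proof}
We first implement one search in Step~2(b). By Lemma~\ref{lem:fermi}(a) in Appendix~\ref{apx:fermi}, a flagged copy of $\varrho$ costs one sample and $\Os\alpha$ queries. By Lemmas~\ref{lem:framework} and~\ref{lem:fermi}(b), a flagged copy of $X/(8K)$ costs $\mathcal O^*(\alpha(1+\sqrt{n/r}))$ queries. Let $\rho$ consist of $\bigO{K^2/\eps^2}$ flagged copies of each.

The test for $A=\pm E_j$ applies Lemma~\ref{lem:trace} to every copy, with $\theta$ a small multiple of $\eps/K$, and records $0$ for a copy whose flag is not $\ket0$. By Chebyshev's inequality, the two averages give $\tr{A(\varrho-X)}$ with error below $\eps/8$, with probability at least $3/4$. The test accepts if this estimate is at least $3\eps/8$. Acceptance probability at least $1/3$ then implies $\tr{A(\varrho-X)}\ge\eps/4$, and acceptance probability below $2/3$ implies $\tr{A(\varrho-X)}\le\eps/2$. So Lemma~\ref{lem:search}, applied to these $2m$ tests, performs the search with $\Os1$ samples and $\mathcal O^*(\alpha(\sqrt m+\sqrt{n/r}))$ queries.

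There are $\Os1$ searches. The costs in Lemmas~\ref{lem:search} and~\ref{lem:fermi} are polylogarithmic in $1/\delta$, so we can make all searches correct simultaneously with probability at least $9/10$.

For the final $Q$, put $B_j:=E_j-Q^\dagger E_jQ$. Then
\[
\tr{E_j\tau}=\tr{B_j\tau}+\tr{E_j\varrho},
\]
and the last term is within $\eps/2$ of $\tr{E_jX}$. Both $E_j$ and $Q^\dagger E_jQ$ lie between $0$ and $I$, so $\nrm{B_j}\le1$. Also $\nrm{B_j}_2^2\le4\nrm{I-Q}_2^2=\Os r$. We perform the measurement of Lemma~\ref{lem:shadows}, with error $\eps/2$, on $\Os{r^{2/3}}$ fresh samples and append its outcome to the output. The decoder computes $X$ and the $B_j$, and adds $\tr{E_jX}$ to its estimate of $\tr{B_j\tau}$. It succeeds with probability at least $4/5$.

For the last statement, write the sample bound as $k_0r^{2/3}$ and take $r=(k/k_0)^{3/2}$.
\end{proof}

For small $m$ we will also use the following direct method.

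\begin{lemma}\label{lem:direct}
Descriptive shadow tomography can be solved with $\Os m$ samples and $\Os{\alpha m}$ queries. If the $E_j$ commute, then $\Os1$ samples and $\Os{\alpha m}$ queries suffice.
\end{lemma}

\begin{proof}
The operator $F_j:=(I+e^{-\eps E_j})^{-1}$ is within $\eps^3/48$ of $I/2+\eps E_j/4$. It thus suffices to estimate every $\tr{F_j\tau}$ within $\eps^2/8$. By Lemma~\ref{lem:fermi}(a), the measurement with Kraus operators $\sqrt{F_j},\sqrt{I-F_j}$ costs $\Os\alpha$ queries, and we repeat it $\bigO{\log(m)/\eps^4}$ times for each $j$. If the $E_j$ commute, these Kraus operators commute with every $F_i$. We can then perform all $m$ measurements in sequence on each sample without changing their marginal distributions.
\end{proof}

\section{Hiding a random subspace}\label{sec:hiding}

In this section $k\ge1$, $r\ge4k$ and $n\ge4r$ are integers. Let $W$ be a Haar-random unitary in $\Un(n)$ with columns $w_1,\dots,w_n$. Let $V$ be the matrix of its first $r$ columns, and let $P:=VV^\dagger$. The vector
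\[
\phi_V:=\frac1{\sqrt r}\sum_{i=1}^rw_i\otimes\ket i\in\C^n\otimes\C^{r+1}
\]
is a purification of $P/r$ and is orthogonal to $\phi_0:=\ket0\otimes\ket0$. The reflection
\[
S_V:=I-(\phi_V-\phi_0)(\phi_V-\phi_0)^\dagger
\]
maps $\phi_0$ to $\phi_V$, so it is a valid state-preparation oracle.

We consider a circuit with $k$ calls to $S_V$, possibly controlled, and $q$ calls to a unitary of the form
\begin{equation}\label{eq:form}
O_P=O_0+\Delta\otimes P,\qquad\nrm\Delta\le\kappa,
\end{equation}
where $O_0$ and $\Delta$ are fixed. A controlled reflection about $P$ is an example, with $\kappa=2$. Let $\Psi(V)$ be the final state. Let $p_P$ be the output distribution averaged over the basis of the subspace:
\[
p_P(z):=\E_{g\in\Un(r)}|\Psi_z(Vg)|^2 .
\]
We will show that $p_P$ hardly depends on $P$. Averaging over purifications is a familiar device~\cite{TWZ}, and decomposing $\Psi$ as a function of the oracle is in the spirit of the recording method~\cite{Zha}.

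\paragraph{Notation.} All functions below are polynomials in the entries of $W$ and their conjugates, so all decompositions are finite. We write $\Lnrm f^2:=\E_W\nrm{f(W)}^2$, and operators on functions act coordinatewise on vector-valued functions. Functions of $V$ are the functions invariant under right multiplication of $W$ by $I_r\oplus\Un(n-r)$. We call a function \emph{holomorphic} if it is a polynomial in the entries of $V$ without conjugates.

We use standard representation theory of the unitary group~\cite{GW}. The group $\Un(r)$ acts by $f(V)\mapsto f(Vg)$. Its irreducible representations are labelled by non-increasing vectors $\lambda\in\mathbb Z^r$. Let $\Pi_\lambda$ be the orthogonal projector onto the $\lambda$-isotypic component, whose elements we call functions of \emph{type} $\lambda$. The entries of $V$ have type $(1,0,\dots,0)$. Multiplying a function of type $\lambda$ by an entry of $V$ gives types $\lambda+e_i$, and multiplying it by an entry of $\overline V$ gives types $\lambda-e_i$. Multiplication by an entry of $P$ preserves the type. Thus after $t$ calls to $S_V$ only types with $\nrm\lambda_1\le2t$ occur.

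Differentiating right multiplication by $\Un(n)$, and extending complex-linearly, gives derivations $D_{ab}$ with
\[
D_{ab}W=W\ketbra ab,\qquad D_{ab}W^\dagger=-\ketbra abW^\dagger .
\]
They satisfy $D_{ab}^\dagger=D_{ba}$ and $[D_{ab},D_{ba}]=D_{aa}-D_{bb}$. For $d\in\{r,n\}$, the Casimir operator $C_d:=\sum_{a,b\le d}D_{ba}D_{ab}$ acts on the irreducible representation $\nu$ of $\Un(d)$ as the scalar
\[
c_d(\nu):=\sum_{i=1}^d\nu_i(\nu_i+d+1-2i).
\]
We use this formula as a definition also when $\nu$ is not sorted.

\subsection{The amplitudes are almost holomorphic}

Our first progress measure is the \emph{energy}
\[
\En(f):=\sum_{i\le r<a}\Lnrm{D_{ia}f}^2 .
\]
It vanishes on holomorphic functions, because $D_{ia}V=0$ for $a>r$.

\begin{lemma}\label{lem:energy}
$\sqrt{\En(\Psi)}\le\kappa q\sqrt r+k\sqrt{2/r}$.
\end{lemma}

\begin{proof}
The initial state has energy $0$. For a unitary gate $R=R(V)$ and a state $\psi=\psi(V)$ we have $D_{ia}(R\psi)=RD_{ia}\psi+(D_{ia}R)\psi$. So the gate raises $\sqrt\En$ by at most $(\sum_{i\le r<a}\Lnrm{(D_{ia}R)\psi}^2)^{1/2}$. This is $0$ for a fixed gate. For the oracles,
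\[
D_{ia}O_P=-\Delta\otimes w_iw_a^\dagger,\qquad D_{ia}S_V=\frac1{\sqrt r}(\phi_V-\phi_0)(w_a\otimes\ket i)^\dagger .
\]
The vectors $w_a$ are orthonormal, as are the vectors $w_a\otimes\ket i$. By Bessel's inequality the sum is at most $\kappa^2r$ for $O_P$ and at most $2/r$ for $S_V$. Adding a control does not increase these bounds.
\end{proof}

Next we show that low energy forces a function to be almost holomorphic. Expressing such an energy through Casimir operators is classical, cf.~\cite{Kos}. We need an explicit gap that is uniform over all types.

\begin{lemma}[Spectral gap]\label{lem:gap}
There is an orthogonal projection $f\mapsto f^+$ on functions of $V$, commuting with every $\Pi_\lambda$, such that $f^+$ is holomorphic and
\[
\Lnrm{f-f^+}^2\le\frac{\En(f)}{n-r-1}.
\]
\end{lemma}

\begin{proof}
Decompose $f=\sum_\mu f^\mu$ into isotypic components for the right action of $\Un(n)$, and let $f^+:=\sum_{\mu:\mu_n\ge0}f^\mu$. The decomposition commutes with right multiplication. Hence it commutes with $\Pi_\lambda$, and each $f^\mu$ is again a function of $V$. By the Peter--Weyl theorem, $f^\mu$ is a combination of matrix coefficients of $\mu$. If $\mu_n\ge0$, these are polynomials in the entries of $W$ without conjugates. Averaging over a common phase on the last $n-r$ columns fixes $f^\mu$ and removes every monomial involving those columns. So $f^+$ is holomorphic.

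We have $\En(f)=\langle f,\Box f\rangle$ for the positive semidefinite operator $\Box:=\sum_{i\le r<a}D_{ai}D_{ia}$. Functions of $V$ are annihilated by $D_{ab}$ for $a,b>r$. On such functions the commutation relation gives
\[
C_n=C_r+2\Box+(n-r)\sum_{i\le r}D_{ii}.
\]
Let $\Pi_\lambda f^\mu\ne0$ and put $\nu:=(\lambda,0,\dots,0)\in\mathbb Z^n$. Since $\sum_{i\le r}D_{ii}$ acts on type $\lambda$ as $\sum_i\lambda_i$, the function $\Pi_\lambda f^\mu$ is an eigenfunction of $\Box$ with eigenvalue $(c_n(\mu)-c_n(\nu))/2$. It remains to show that this is at least $n-r-1$ when $\mu_n<0$.

The $\Un(r)$-module generated by $\Pi_\lambda f^\mu$ contains a vector of weight $\nu$, so $\nu$ is a weight of $\mu$. Its non-increasing rearrangement $\nu'$ is therefore dominated by $\mu$. That is, the integers $s_j:=\sum_{i\le j}(\mu_i-\nu'_i)$ are non-negative and $s_n=0$. Summation by parts gives
\begin{equation}\label{eq:abel}
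c_n(\mu)-c_n(\nu')=\sum_{i=1}^n(\mu_i-\nu'_i)(\mu_i+\nu'_i+n+1-2i)\ge2\sum_{j<n}s_j\ge0,
\end{equation}
because the second factor decreases by at least $2$ in each step.

If $\lambda_r<0$, sorting moves every negative entry of $\nu$ to the right by $n-r$ places. Then $c_n(\nu')-c_n(\nu)\ge2(n-r)$, and we are done by~\eqref{eq:abel}. If $\lambda_r\ge0$, then $\nu'=\nu$, and the sequence $s_r,\dots,s_n$ is concave, as its increments are $\mu_{r+1}\ge\dots\ge\mu_n$. Since $s_r\ge0$ and $s_{n-1}=-\mu_n\ge1$, all $n-r-1$ integers $s_{r+1},\dots,s_{n-1}$ are positive. Again~\eqref{eq:abel} gives the claim.
\end{proof}

\subsection{The types grow slowly}

Our second progress measure is $\Phi:=\sum_\lambda\nrm\lambda_2^2\,\Pi_\lambda$. The bound $\nrm\lambda_1\le2k$ only gives $\langle\Psi,\Phi\Psi\rangle\le4k^2$. For independent samples one expects $k^{3/2}$, since a typical Young diagram with $k$ boxes has rows of length $\mathcal O(\sqrt k)$. An algorithm with inverse calls might try to amplify diagrams with longer rows. The next lemma shows that it gains at most a constant factor. The identity~\eqref{eq:content} in its proof is the unitary-group version of the variance formula for Kerov's transition measure~\cite{Ker}.

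\begin{lemma}\label{lem:types}
$\langle\Psi,\Phi\Psi\rangle\le24k^{3/2}$.
\end{lemma}

\begin{proof}
Let $M$ be the isometry $f\mapsto f\phi_V$, and let $B:=\Phi M-M\Phi$. Put $d:=2k\le r$. We first show that
\begin{equation}\label{eq:comm}
\Lnrm{Bf}\le6\sqrt d\,\Lnrm f\quad\text{if all types in $f$ satisfy }\nrm\lambda_1\le d .
\end{equation}
Both $M$ and $B$ intertwine the action $f(V)\mapsto f(Vg)$ with the unitary action $F(V)\mapsto(I\otimes\overline g)F(Vg)$, where $\overline g$ fixes $\ket0$. So $B$ sends different types to orthogonal subspaces, and we may assume that $f$ has a single type $\lambda$ and norm $1$.

Write $Mf=\sum_iF_i$, where $F_i$ has type $\lambda+e_i$. Then $Bf=\sum_i(2\lambda_i+1)F_i$. Let $t_i:=\lambda_i-i+1$, so that $c_r(\lambda+e_i)=c_r(\lambda)+r+2t_i$. The product rule and $C_r\phi_V=r\phi_V$ give
\[
\sum_it_iF_i=\tfrac12\left(C_r-c_r(\lambda)-r\right)(f\phi_V)=\sum_{i,j\le r}(D_{ij}f)(D_{ji}\phi_V).
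\]
At every point, the vectors $D_{ji}\phi_V=w_j\otimes\ket i/\sqrt r$ are orthogonal and have squared norm $1/r$. Therefore
\begin{equation}\label{eq:content}
\sum_it_i^2\Lnrm{F_i}^2=\frac1r\sum_{i,j\le r}\Lnrm{D_{ij}f}^2=\frac{c_r(\lambda)}r\le\frac{d^2+rd}r\le2d .
\end{equation}
We also have $|\lambda_i|\le|t_i|+\sqrt d$. Indeed, if $\lambda_i\le0$ then $t_i\le\lambda_i$. If $\lambda_i>0$ then $i\lambda_i\le d$, so $i\le\sqrt d$ or $\lambda_i\le\sqrt d$. Hence $|2\lambda_i+1|\le2|t_i|+3\sqrt d$, and~\eqref{eq:comm} follows from~\eqref{eq:content} because $2\sqrt2+3<6$.

Now consider the circuit. The expectation of $\Phi$ starts at $0$. Fixed gates and $O_P$ commute with the action of $\Un(r)$, so they do not change it. Let $Z$ be the map $f\mapsto f\cdot(\phi_V-\phi_0)$. A call to $S_V$ acts as $S=I-ZZ^\dagger$, where $Z^\dagger Z=2I$ and $\Phi Z-Z\Phi=B$. Thus $[\Phi,S]=ZB^\dagger-BZ^\dagger$ and $Z^\dagger S=-Z^\dagger$. If $\psi$ is the state before the call, then
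\[
\left|\langle S\psi,\Phi S\psi\rangle-\langle\psi,\Phi\psi\rangle\right|=\left|\langle S\psi,[\Phi,S]\psi\rangle\right|\le2\Lnrm{BZ^\dagger\psi}\le2\cdot6\sqrt{2k}\cdot\sqrt2=24\sqrt k .
\]
Here~\eqref{eq:comm} applies because the types in $Z^\dagger\psi$ satisfy $\nrm\lambda_1\le2k-1$. For a controlled call we apply this bound to the component in which the control is on. Summing over the $k$ calls proves the lemma.
\end{proof}

\subsection{Holomorphic amplitudes give flat probabilities}

An arbitrary function of $P$ has type $0$, so a small type alone hides nothing. The situation is different for holomorphic functions.

\begin{lemma}\label{lem:flat}
Let $f$ be holomorphic of type $\lambda$, with $\nrm\lambda_1\le r/2$, and let $h(P):=\E_{g\in\Un(r)}|f(Vg)|^2$. Then
\[
\E\,|h-\E h|\le\frac{3\nrm\lambda_2}{\sqrt r}\,\E h .
\]
\end{lemma}

\begin{proof}
Assume $f\ne0$. By Schur--Weyl duality, $V^{\otimes d}$ is a direct sum of copies of the matrices $\pi_\nu(V)$, where $\pi_\nu$ is the Schur functor of a partition $\nu$ of $d$. The entries of $\pi_\nu(V)$ have type $\nu$. So $\lambda$ is a partition, say of $d\le r/2$, and $f(V)=\tr{A\pi_\lambda(V)}$ for some matrix $A$. Schur orthogonality gives $h(P)=\tr{Y\pi_\lambda(P)}$, where $Y$ is a positive multiple of $A^\dagger A$.

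By Schur's lemma $\E\,\pi_\nu(P)=a_\nu I$, where $a_\nu$ is the ratio of the dimensions of the representations $\nu$ of $\Un(r)$ and $\Un(n)$. By the hook-content formula,
\[
a_\nu=\prod_{(i,j)\in\nu}\frac{r+j-i}{n+j-i}.
\]
The product $\pi_\lambda\otimes\pi_\lambda$ is an orthogonal direct sum of representations $\pi_\nu$, where $\nu$ is a partition of $2d\le r$ dominated by $2\lambda$. One can pass from $\nu$ to $2\lambda$ through partitions by repeatedly moving one box to a higher row. Each move increases $j-i$ for that box, and the factors above are positive and increasing in $j-i$. Hence $a_\nu\le a_{2\lambda}$. As $Y\otimes Y\succeq0$, we obtain
\[
\E h^2\le a_{2\lambda}\tr Y^2,\qquad\E h=a_\lambda\tr Y .
\]
Each box $(i,j)$ of $\lambda$ corresponds to the two boxes $(i,j)$ and $(i,j+\lambda_i)$ of $2\lambda$. Using $r+j-i\ge r/2$,
\[
\frac{a_{2\lambda}}{a_\lambda^2}\le\prod_{(i,j)\in\lambda}\left(1+\frac{\lambda_i}{r+j-i}\right)\le e^{2x},\qquad\text{where }x:=\frac{\nrm\lambda_2^2}r .
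\]
If $x\le1/2$, the variance of $h$ is at most $(e^{2x}-1)(\E h)^2\le4x(\E h)^2$, which implies the claim. Otherwise the claim follows from $\E|h-\E h|\le2\E h$.
\end{proof}

We can now combine the four lemmas.

\begin{theorem}[Hiding a random subspace]\label{thm:hiding}
Let $k\ge1$, $r\ge4k$ and $n\ge4r$. For every circuit with $k$ calls to $S_V$ and $q$ calls to an oracle of the form~\eqref{eq:form}, there is a vector $\bar p$, independent of $P$, such that
\[
\E_P\nrm{p_P-\bar p}_1\le16\sqrt{\frac{k^{3/2}}r}+3\kappa q\sqrt{\frac rn}.
\]
\end{theorem}

\begin{proof}
Let $p^+_P(z):=\E_g|\Psi_z^+(Vg)|^2$ and $\bar p:=\E_P\,p_P^+$. We have $\Lnrm{\Psi^+}\le1$ and $n-r-1\ge n/2$. By Cauchy--Schwarz and Lemmas~\ref{lem:energy} and~\ref{lem:gap},
\[
\E\nrm{p_P-p_P^+}_1\le2\Lnrm{\Psi-\Psi^+}\le3\kappa q\sqrt{\frac rn}+\frac{4k}{\sqrt{rn}} .
\]
The last term is at most $\sqrt{k^{3/2}/r}$, because $n\ge16k$.

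For fixed $V$, the functions $g\mapsto(\Pi_\lambda\Psi_z^+)(Vg)$ are matrix coefficients of inequivalent representations, so they are orthogonal. Hence $p_P^+(z)=\sum_\lambda\E_g|(\Pi_\lambda\Psi_z^+)(Vg)|^2$. Each $\Pi_\lambda\Psi^+_z$ is holomorphic, and every type that occurs satisfies $\nrm\lambda_1\le2k\le r/2$. We apply Lemma~\ref{lem:flat} to each summand, and then use $\Lnrm{\Pi_\lambda\Psi^+}\le\Lnrm{\Pi_\lambda\Psi}$, Jensen's inequality and Lemma~\ref{lem:types}:
\[
\E\nrm{p_P^+-\bar p}_1\le\frac3{\sqrt r}\sum_\lambda\nrm\lambda_2\Lnrm{\Pi_\lambda\Psi}^2\le3\sqrt{\frac{\langle\Psi,\Phi\Psi\rangle}r}\le15\sqrt{\frac{k^{3/2}}r}.\qedhere
\]
\end{proof}

\section{Lower bounds for descriptive shadow tomography}

Our hard instances contain two orthogonal subspaces that behave identically under all measurements except one. The state is maximally mixed on one of the two, and the description has to reveal which. By Theorem~\ref{thm:hiding} the algorithm cannot describe where its subspace lies. Informally, it must either find the other subspace or record the behaviour of its own under a constant fraction of the measurements.

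\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $\eps\in(0,1/8]$, $\alpha\ge1$ and $1\le k\le cn^{2/3}$. Every algorithm that solves descriptive shadow tomography with error $\eps$, using $k$ state accesses in the sample model or the purified model, makes
\[
q\ge c\,\frac\alpha\eps\left(\sqrt m+\min\left\{m,\frac{\sqrt n}{k^{3/4}}\right\}\right)
\]
queries. This remains true under the promise that $\tau,E_1,\dots,E_m$ all commute, and if the decoder is also given the unitaries $U_j$.
\end{theorem}

\begin{proof}
It suffices to treat the purified model. Let $r:=\lceil10^4k^{3/2}\rceil$. Then $16\sqrt{k^{3/2}/r}\le1/6$, and $n\ge4r$ if $c$ is small enough.

\emph{The instances.} Let $(P,P')$ be a uniformly random pair of rank-$r$ projectors with $PP'=0$. For $x,x'\in\{-1,0,1\}^m$ define
\[
E_j:=\frac I2+2\eps\,(x_jP+x'_jP'),\qquad U_j:=\mathsf R(E_j/\alpha),\qquad\mathsf R(t):=\begin{pmatrix}t&\sqrt{1-t^2}\\\sqrt{1-t^2}&-t\end{pmatrix}.
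\]
The eigenvalues of $E_j$ lie in $[1/4,3/4]$, and $U_j$ is a self-inverse block-encoding. On $[0,3/4]$ the derivative of $\mathsf R$ has norm $(1-t^2)^{-1/2}<2$. So a query, controlled or not, has the form
\[
O_0+\Delta_x\otimes P+\Delta_{x'}\otimes P',\qquad\nrm{\Delta_x},\nrm{\Delta_{x'}}\le\kappa:=4\eps/\alpha .
\]
Here $\Delta_x$ is block diagonal in the index register. Its $j$th block depends only on $x_j$, and vanishes if $x_j=0$.

Let $p(P,x;P',x')$ be the output distribution for these operators when the state is $P/r$, given by $S_V$ for a uniformly random $V$ with $VV^\dagger=P$. If $x'=0$ this does not depend on $P'$, and we write $p(P,x)$. Exchanging $(P,x)$ with $(P',x')$ changes the state but leaves every $U_j$ fixed. If $x_j=-x_j'\ne0$ for some $j$, the two states have expectation values on $E_j$ that differ by $4\eps$. The same decoder must succeed on both, so
\begin{equation}\label{eq:far}
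\nrm{p(P,x;P',x')-p(P',x';P,x)}_1\ge2/3 .
\end{equation}

We will use the hybrid bound~\cite{BBBV}: replacing an oracle $O$ by $O'$ changes the output distribution by at most $2\sum_{t=1}^q\nrm{(O-O')\psi_t}$ in $\ell_1$-norm, where $\psi_t$ is the state before the $t$th query in the run with $O$. Let $J\in[m]$ be uniformly random, and let $N_J$ be the projector onto index $J$.

\emph{The first term.} Take $x=e_J$ and $x'=-e_J$. The oracle differs from $O_0$ only on index $J$, by at most $\kappa$ in norm. The run with $O_0$ does not depend on $J$, so $\E\nrm{N_J\psi_t}^2\le1/m$, and
\[
\E\nrm{p(P,x;P',x')-p(P,0)}_1\le2\kappa q/\sqrt m .
\]
The same holds with the two subspaces exchanged. Theorem~\ref{thm:hiding} with $\Delta=0$ gives $\E\nrm{p(P,0)-p(P',0)}_1\le1/3$. By~\eqref{eq:far} and the triangle inequality,
\begin{equation}\label{eq:first}
\kappa q\ge\sqrt m/12 .
\end{equation}

\emph{The second term.} Now let $x\in\{-1,1\}^m$ be uniformly random, and obtain $x'$ by flipping its $J$th entry. We connect the two distributions in~\eqref{eq:far} using three estimates.

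First, the algorithm does not notice the other subspace. The run defining $p(P,x)$ depends only on $V$ and $x$, and $\E[P'\mid V,x]=\frac r{n-r}(I-P)$. Hence $\E\nrm{P'\psi_t}^2\le r/(n-r)$, and the hybrid bound gives
\begin{equation}\label{eq:twin}
\E\nrm{p(P,x;P',x')-p(P,x)}_1\le2\kappa q\sqrt{\frac r{n-r}}\le3\kappa q\sqrt{\frac rn}.
\end{equation}
The same holds with $(P,x)$ and $(P',x')$ exchanged.

Second, it does not describe its own subspace. For each fixed $x$, both $P$ and $P'$ are uniformly distributed, so two applications of Theorem~\ref{thm:hiding} give
\begin{equation}\label{eq:own}
\E\nrm{p(P,x)-p(P',x)}_1\le\frac13+6\kappa q\sqrt{\frac rn}.
\end{equation}

Third, it does not notice the flipped entry. This is the average-sensitivity form of the adversary argument~\cite{Shi,Amb}. Fix $P'$ and its basis. Let $\psi^x$ be the current state in the run with state $P'/r$ and oracle $O_x:=O_0+\Delta_x\otimes P'$. The operator $O_x^\dagger O_{x'}-I$ is supported on index $J$ and has norm at most $2\kappa$. So one query increases
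\[
\E\,\|\psi^x-\psi^{x'}\|^2=2-2\,\E\,\mathrm{Re}\langle\psi^x,\psi^{x'}\rangle
\]
by at most $4\kappa\,\E[\|N_J\psi^x\|\,\|N_J\psi^{x'}\|]\le4\kappa/m$. The last step uses Cauchy--Schwarz and the fact that $J$ is independent of $x$, and also independent of $x'$. The other gates do not change the distance. Consequently
\begin{equation}\label{eq:flip}
\E\nrm{p(P',x)-p(P',x')}_1\le4\sqrt{\kappa q/m}.
\end{equation}

Combining~\eqref{eq:far} with~\eqref{eq:twin}--\eqref{eq:flip} gives $1/3\le12\kappa q\sqrt{r/n}+4\sqrt{\kappa q/m}$. One of the two summands is at least $1/6$, so
\begin{equation}\label{eq:second}
\kappa q\ge\min\left\{\frac1{72}\sqrt{\frac nr},\ \frac m{576}\right\}.
\end{equation}
The theorem follows by averaging~\eqref{eq:first} and~\eqref{eq:second}.
\end{proof}

Van Apeldoorn and Gily\'en also consider operators given by circuits that perform the measurements. The unitary $\mathsf R(\sqrt{E_j})$ is such a circuit, and the derivative of $t\mapsto\mathsf R(\sqrt t)$ has norm below $2$ on $[1/4,3/4]$. So the same proof, with $\alpha=1$, bounds the number of calls to measurement circuits and their inverses.

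We finish by comparing the upper and lower bounds.

\begin{corollary}\label{cor:tradeoff}
Fix $\eps\in(0,1/8]$ and let $k_0\le k\le cn^{2/3}$. Suppose that $m\ge\sqrt n/k^{3/4}$, or that the $E_j$ are promised to commute. Then, in both models of state access, the query complexity of descriptive shadow tomography with $k$ state accesses is
\[
\widetilde\Theta\left(\alpha\left(\sqrt m+\min\left\{m,\sqrt n/k^{3/4}\right\}\right)\right).
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} and Lemma~\ref{lem:direct}, taking $k_0=\Os1$ large enough for both.
\end{proof}

\begin{corollary}\label{cor:total}
Fix $\eps\in(0,1/8]$ and let $\alpha=1$. For all $m,n\ge2$, and in both models of state access, the least value of $k+q$ among algorithms for descriptive shadow tomography is
\[
\widetilde\Theta\left(\min\left\{m,\ \sqrt m+n^{2/7},\ n^{2/3}\right\}\right).
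\]
\end{corollary}

\begin{proof}
The three upper bounds are Lemma~\ref{lem:direct}, Theorem~\ref{thm:upper} with $r=n^{3/7}$, and Lemma~\ref{lem:shadows} with $b=n$. The lower bound is immediate if $k>cn^{2/3}$. Otherwise it follows from Theorem~\ref{thm:lower}, since $k+\sqrt n/k^{3/4}\ge n^{2/7}$ for every $k\ge1$.
\end{proof}

\begin{thebibliography}{GPSTW26}\small

\bibitem[Aar09]{Aar09} S.~Aaronson. Quantum copy-protection and quantum money. \emph{CCC}, 2009.

\bibitem[Aar18]{Aar18} S.~Aaronson. Shadow tomography of quantum states. \emph{STOC}, 2018.

\bibitem[ACH+18]{ACHKN} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.

\bibitem[Amb02]{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J.\ Comput.\ Syst.\ Sci.}, 64, 2002.

\bibitem[vAG18]{vAG} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. arXiv:1804.05058, 2018.

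\bibitem[BO21]{BO} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. \emph{STOC}, 2021.

\bibitem[BBBV97]{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.}, 26, 1997.

\bibitem[BKL+17]{BKL} F.~Brand\~ao, A.~Kalev, T.~Li, C.~Lin, K.~Svore, and X.~Wu. Quantum SDP solvers: Large speed-ups, optimality, and applications to quantum learning. arXiv:1710.02581, 2017.

\bibitem[BS17]{BS} F.~Brand\~ao and K.~Svore. Quantum speed-ups for solving semidefinite programs. \emph{FOCS}, 2017.

\bibitem[CLL24]{CLL} S.~Chen, J.~Li, and A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. \emph{STOC}, 2024.

\bibitem[COPW26]{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[GSLW19]{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. \emph{STOC}, 2019. arXiv:1806.01838.

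\bibitem[GW09]{GW} R.~Goodman and N.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem[GPS+26]{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem[HKP20]{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem[JHL26]{JHL} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem[Ker93]{Ker} S.~Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. \emph{Funct.\ Anal.\ Appl.}, 27, 1993.

\bibitem[KLMR26]{KLMR} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

\bibitem[Kos61]{Kos} B.~Kostant. Lie algebra cohomology and the generalized Borel--Weil theorem. \emph{Ann.\ of Math.}, 74, 1961.

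\bibitem[Lin23]{Lin} M.~Lindsey. Fast randomized entropically regularized semidefinite programming. Preprint, 2023.

\bibitem[LC19]{LC} G.~H.~Low and I.~Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3, 2019.

\bibitem[PSW25]{PSW} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788, 2025.

\bibitem[Shi00]{Shi} Y.~Shi. Lower bounds of quantum black-box complexity and degree of approximating polynomials by influence of Boolean variables. \emph{Inf.\ Process.\ Lett.}, 75, 2000.

\bibitem[Sve26]{Sve} P.~Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031, 2026.

\bibitem[TWZ25]{TWZ} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. Preprint, 2025.

\bibitem[WK08]{WK} M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 9, 2008.

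\bibitem[Zha19]{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}

\appendix

\section{Implementing Fermi--Dirac functions of block-encoded operators}\label{apx:fermi}

Suppose a matrix $A$ is the top-left block of a unitary that we can apply and invert in a controlled way. We use three standard constructions, with $\delta\in(0,1/2)$.
\begin{enumerate}
\item If $A$ is Hermitian and $p$ is a real polynomial of degree $d$ with $|p|\le1/2$ on $[-1,1]$, then $p(A)$ can be block-encoded with $\bigO d$ uses~\cite[Theorem~56]{GSLW}.
\item If $A$ is Hermitian and $t=\bigO1$, then $e^{itA}$ can be implemented within error $\delta$ with $\bigO{\log(1/\delta)}$ uses~\cite{LC}.
\item If $\gamma>1$ and $\nrm A\le1/(2\gamma)$, where $A$ may be rectangular, then $\gamma A$ can be block-encoded within error $\delta$ with $\bigO{\gamma\log(\gamma/\delta)}$ uses~\cite[Theorem~30]{GSLW}.
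\end{enumerate}

\begin{lemma}\label{lem:fermi}
Let $b>0$ and $K\ge1$. Let $H=\sum_jy_jE_j$ for a known real vector with $\nrm y_1\le K$, and let $F:=(I+be^{-H})^{-1}$.
\begin{itemize}
\item[(a)] The unitary $\begin{pmatrix}\sqrt{I-F}&-\sqrt F\\\sqrt F&\sqrt{I-F}\end{pmatrix}$ can be implemented within error $\delta$ using $\alpha K\,\polylog(\alpha K/\delta)$ queries.
\item[(b)] If $\tr F\le R$ for a known $R\ge1$, then a flagged copy of $F/(4R)$ can be prepared within error $\delta$ using $(1+\sqrt{n/R})\,\alpha K\,\polylog(n\alpha K/\delta)$ queries.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A linear combination of the $U_j$ block-encodes $H/(\alpha K)$ with one query~\cite[Lemma~14]{vAG}. Let $\theta(h):=\arctan(e^{h/2}/\sqrt b)$, so that $\sin^2\theta(H)=F$. The required unitary is $\exp(-i\sigma_y\otimes\theta(H))$, with $\sigma_y$ the Pauli matrix.

On the strip $|\mathrm{Im}\,h|\le\pi/2$, the number $e^{h/2}/\sqrt b$ lies in the sector of arguments $[-\pi/4,\pi/4]$, where $\arctan$ is analytic and bounded by an absolute constant. By Bernstein's theorem on Chebyshev approximation, $\theta(\alpha Kx)/4$ is therefore within $\delta/10$ on $[-1,1]$ of a real polynomial of degree $\bigO{\alpha K\log(\alpha K/\delta)}$. This polynomial is bounded by $\pi/8+\delta/10<1/2$. We apply the first construction to it, tensor with $\sigma_y$, and apply the second construction with $t=-4$ and error $\delta/2$.

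(b) Apply the unitary from (a) to a qubit in state $\ket0$ and half of a maximally entangled state, and flip that qubit. The component where the qubit is $\ket0$ is a vector $v$ that purifies $F/n$, so $\nrm v^2\le R/n$. Let $\gamma:=\sqrt{n/(4R)}$. Then $\gamma v$ purifies $F/(4R)$ and has norm at most $1/2$. If $\gamma\le1$, we obtain $\gamma v$ by rotating one more ancilla qubit. Otherwise we apply the third construction to the one-column matrix $v$. In both cases the flag records whether all ancillas of the block-encoding are zero. Running each step with error $\mathrm{poly}(\delta/n)$ gives the stated bound.
\end{proof}

\end{document}
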